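\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Wc}{\overline{W}}
\DeclareMathOperator{\artanh}{artanh}

\title{Label Once, at Any Budget: Finite-Sample Optimality of\\ Single Labels for Comparing Binary Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dorner and Hardt showed that, for large $n$, a test set of $mn$ singly labeled points identifies the better of two binary classifiers more reliably than $n$ points labeled by majority votes of $m$ noisy annotators. They conjectured that this holds for every $n$. We prove their conjecture. We also show that single labels need only part of the budget to win: up to an additive term independent of $n$, the fraction is $3/4$ for $m=3$ and decreases to $2/\pi$, and it is optimal for every $m$. For classifiers that disagree on at most half of the data, we replace the assumptions on label noise by a necessary and sufficient condition. If in addition label accuracy is constant, no policy that relabels adaptively based on annotator agreement can beat single labels.
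\end{abstract}

\section{Introduction}
Every label bought for a test set can go to a new example or to a second opinion on an old one. Second opinions make the test set cleaner, and new examples make it larger. The choice matters most when labels are expensive and only a few can be bought.

\citet{DH} formalized this choice for the task of deciding which of two binary classifiers is more accurate. Their main theorem says that $mn$ points with one label each are preferable to $n$ points with a majority vote over $m$ labels each, once $n$ exceeds a threshold. The threshold depends on the unknown accuracies of the classifiers and annotators, and no bound on it is given. Supported by an extensive numerical search, they conjectured that no threshold is needed. We confirm this and determine how much of the budget majority voting is guaranteed to waste.

\begin{theorem}[Informal]
In the model of Dorner and Hardt, for every $n\ge1$ and every odd $m\ge3$, a test set with $mn$ single labels is strictly more likely to identify the better classifier than one with $n$ majority votes of size $m$. So is any test set with at least $\kappa_m(n+1)$ single labels, where $\kappa_m/m$ equals $3/4$ at $m=3$ and decreases to $2/\pi$. The constant $\kappa_m$ cannot be lowered.
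\end{theorem}

The earlier proof compares the exponential rates at which the two error probabilities decay. Rates ordinarily say little about a fixed sample size, and here there is a further obstacle: because of ties, an extra data point can lower the probability that the better classifier wins. We show that the comparison of rates nevertheless transfers to finite samples. The error probability is an $n$-th moment of an explicit random variable, and the variables of the two designs can be compared directly. Ties are handled by a separate argument. It works when the classifiers disagree on at most $4/5$ of the data, which includes the whole range of the conjecture. Beyond $4/5$ the statement is false, unless ties are settled by a coin.

We also make progress on two further questions of \citet{DH}, for classifiers that disagree on at most half of the data. They asked whether their assumptions on label noise can be relaxed, and Theorem~\ref{thm:iff} gives the exact condition. They also suggested that adaptive schemes, such as calling a third annotator only when the first two disagree, might be more competitive. Theorem~\ref{thm:adaptive} shows that, with constant label accuracy and a fixed budget, no such scheme beats single labels.

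\subsection{Related Work}
\paragraph{Repeated labeling.}
The closest work is \citet{DH}, from which we take the model, the assumptions and the formula for the error rate. We improve their Theorem~2 and prove their Conjecture~1, on which we know of no later progress. The value of repeated labels for \emph{training} is a different question, studied for example by \citet{Sheng} and \citet{Cheng}.

\paragraph{Direct and indirect majorities.}
Jury theorems show that one large majority vote is more reliable than a majority of majorities \citep{Boland,BK}. The latter paper also treats abstaining voters. In our problem a point on which the classifiers agree removes $m$ votes at once, so the two designs are not two ways of counting the same ballots. The ratio $\kappa_m/m$ and its limit $2/\pi$ are familiar as the degree-one Fourier weight of majority \citep{OD}.

\paragraph{Active model comparison.}
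If the classifiers are known before labeling, labels can be concentrated where they disagree \citep{Sawade,Bala}. We consider test sets that are built without access to the classifiers.

\paragraph{Exact formulas for error probabilities.}
Spectral formulas for random walks are classical \citep{KM}. Our moment representation is one of these, put in a form analogous to the Gaussian tail formula of \citet{Craig}. \citet{Telgarsky} studies central binomial tails by following the mass that crosses the origin, which is the idea behind identity~\eqref{eq:inc} below. Our adaptive result uses a two-leaf version of the tree comparison of \citet{EKPS}, and a Fourier formula for the minimum of two numbers known from additive kernels \citep{VZ}. We prove the versions we need.

\section{Formal Setup}\label{sec:setup}
Data points $x$ are drawn independently from a fixed distribution, and each has a true binary label. Given $x$, annotators report that label independently, each with probability $q(x)\in(1/2,1]$. The test label is the majority of $m$ reports. As in \citet{DH}, $m$ is odd throughout. We write $M_m(q)$ for the probability that a majority of $m$ reports of accuracy $q$ is correct.

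Fix a better classifier $c_b$ and a worse classifier $c_w$. Let $E_b$ be the event that only $c_b$ is correct and $E_w$ the event that only $c_w$ is correct. Their probabilities satisfy $a_b>a_w\ge0$. We set
\[
d=a_b+a_w,\qquad z=1-d,\qquad q_b=\E[q(x)\mid E_b],\qquad q_w=\E[q(x)\mid E_w].
\]
If $a_w=0$, we take $q_w=q_b$ and drop all terms multiplied by $a_w$. We assume that the \emph{disagreement rate} $d$ is less than one.

\citet{DH} write $a_b=(1-p_w)p_b^0$ and $a_w=p_w(1-p_b^1)$ with $p_w,p_b^0,p_b^1\in[1/2,1]$. Hence in their model
\begin{equation}\label{eq:range}
d\le (1-p_w)+p_w/2\le 3/4 .
\end{equation}
The stronger bound $d\le1/2$ holds whenever both accuracies are at least $3/4$. It also holds for classifiers with independent errors and accuracies $p,p'\ge1/2$, since then $2d=1-(2p-1)(2p'-1)$.

The \emph{gap indicator} $G$ of a test point is $1$ if only $c_b$ matches the test label, $-1$ if only $c_w$ does, and $0$ otherwise. The better classifier has the higher test accuracy exactly when the gap indicators have a positive sum.

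\section{The Bias of the Gap Indicator}\label{sec:bias}
Labels do not affect whether $G$ is zero, so its law has only one further parameter. We say that $G$ has \emph{bias} $\theta\in[-1,1]$ if
\[
\Pr(G=\pm1)=d\,\frac{1\pm\theta}{2},\qquad \Pr(G=0)=z .
\]
Let $\varphi_m(u)=2M_m(\frac{1+u}{2})-1$ and $u(x)=2q(x)-1$. Conditioning on $E_b$ and $E_w$ shows that the $m$-label design has bias
\begin{equation}\label{eq:bias}
\theta_m=\frac{a_b\,\E[\varphi_m(u(x))\mid E_b]-a_w\,\E[\varphi_m(u(x))\mid E_w]}{d}.
\end{equation}
For a sum $S_n$ of $n$ independent gap indicators with bias $\theta$, define
\[
W_n(\theta)=\Pr(S_n>0),\qquad \Wc_n(\theta)=\Pr(S_n>0)+\tfrac12\Pr(S_n=0).
\]
The first is the success probability used by \citet{DH}, where a tie is a failure. The second settles ties by a fair coin. Both are nondecreasing in $\theta$, because $G$ is stochastically increasing in $\theta$. For $\theta\in[0,1]$, let
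\[
\lambda(\theta)=z+d\sqrt{1-\theta^2}.
\]
The failure probability decays like $\lambda(\theta)^n$ on the exponential scale \citep[Lemma~2]{DH}.

\subsection{The Value of a Majority Vote}
Differentiating the binomial tail gives the standard formula \citep{Boland}
\begin{equation}\label{eq:phi}
\varphi_m(u)=\gamma_m\int_0^u(1-t^2)^{(m-1)/2}\,dt,\qquad \gamma_m=\frac{m}{2^{m-1}}\binom{m-1}{(m-1)/2}.
\end{equation}
Thus $\varphi_m$ is concave on $[0,1]$, with $\varphi_m(0)=0$ and $\varphi_m(1)=1$. In particular, $\varphi_m(u)/u$ is nonincreasing and at least one. We define
\[
\kappa_m=\gamma_m^2,\qquad\text{so that}\quad \kappa_3=9/4,\quad \kappa_5=225/64 .
\]
Since $\gamma_{m+2}/\gamma_m=(m+2)/(m+1)$, the sequence $\kappa_m$ increases and $\kappa_m/m$ decreases. Therefore
\begin{equation}\label{eq:kappa}
9/4\le\kappa_m\le 3m/4\qquad(m\ge3),
\end{equation}
and $\kappa_m/m\to2/\pi$ by Stirling's formula. The next lemma, proven in Appendix~\ref{app:bias}, says that in terms of rates a majority of $m$ votes is worth less than $\kappa_m$ votes.

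\begin{lemma}\label{lem:rate}
For odd $m\ge3$ and $\theta\in(0,1]$, we have $\lambda(\theta)^{\kappa_m}<\lambda(\varphi_m(\theta))$.
\end{lemma}

\subsection{Correlated Classifiers and Labels}
Label errors may be correlated with classifier errors. We use the two assumptions of \citet{DH}, the second with its denominator cleared.

\begin{assumption}\label{ass:1} $q_b\ge q_w$.
\end{assumption}
\begin{assumption}\label{ass:2}
$a_b\big(M_m(q_b)-\E[M_m(q(x))\mid E_b]\big)\ge a_w\big(M_m(q_w)-\E[M_m(q(x))\mid E_w]\big)$.
\end{assumption}
Assumption~\ref{ass:2} is automatic when $q(x)$ is constant on each of $E_b$ and $E_w$. The assumptions enter our argument only through the following consequence, also proven in Appendix~\ref{app:bias}.

\begin{prop}\label{prop:reduce}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, we have $\theta_1>0$ and $\theta_m\le\varphi_m(\theta_1)$.
\end{prop}

\section{Proof of the Main Theorem}\label{sec:main}
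It remains to pass from rates to probabilities. We split the failure probability into two parts,
\[
F_n(\theta)=2\Pr(S_n<0)+\Pr(S_n=0)\qquad\text{and}\qquad T_n(\theta)=\Pr(S_n=0),
\]
so that
\begin{equation}\label{eq:split}
\Wc_n=1-\tfrac12F_n,\qquad W_n=1-\tfrac12(F_n+T_n).
\end{equation}
Both parts are moment sequences. Let $U$ be uniform on $[0,\pi]$, and put $C=\cos U$ and $B=(1+C)/2$. For $\alpha\le\beta<1$, define a random variable $Z_{\alpha,\beta}\in[\alpha,\beta]$ by
\begin{equation}\label{eq:Z}
\frac1{1-Z_{\alpha,\beta}}=\frac{1-B}{1-\alpha}+\frac{B}{1-\beta}.
\end{equation}
For every value of $U$, it is nondecreasing in both $\alpha$ and $\beta$.

\begin{lemma}\label{lem:moments}
Let $\theta\in(0,1]$, $\rho=\sqrt{1-\theta^2}$, $\lambda=z+d\rho$ and $\alpha=z-d\rho$, where $d=1$ is also allowed. For all $n\ge0$,
\[
T_n(\theta)=\E(z+d\rho C)^n,\qquad F_n(\theta)=\E Z_{\alpha,\lambda}^n,
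\]
and
\begin{equation}\label{eq:inc}
F_n(\theta)-F_{n+1}(\theta)=d\theta\,T_n(\theta).
\end{equation}
\end{lemma}

These formulas lead to our main tool, which compares many weak gap indicators with fewer strong ones.

\begin{prop}\label{prop:transfer}
Let $0<\theta\le\theta'\le1$, $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta')$. Let $N\ge n\ge1$ be integers.
\begin{enumerate}
\item[(a)] If $\lambda^N\le(\lambda')^{n+1}$, or if $d\le1/2$ and $\lambda^N\le(\lambda')^n$, then $F_N(\theta)\le F_n(\theta')$.
\item[(b)] Suppose that $d\le4/5$ and that at least one of the following holds: $d\le1/2$, $N$ is odd, or $N\ge n+4$. Then
\[
T_N(\theta)/\lambda^N\le T_n(\theta')/(\lambda')^n .
\]
This inequality is strict if $d\le1/2$, $N>n$ and $\theta<1$.
\end{enumerate}
\end{prop}

For $d\le1/2$, the variables in Lemma~\ref{lem:moments} are nonnegative, and both parts follow from inequalities that hold for each value of $U$. For larger $d$ the variables can be negative, which reflects the effect of parity on ties. We then bound their moments by those of a nonnegative variable, at the price of one extra data point. Lemma~\ref{lem:moments} and Proposition~\ref{prop:transfer} are proven in Appendix~\ref{app:transfer}.

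\begin{theorem}\label{thm:main}
Let $m\ge3$ be odd, let $n\ge1$, and suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $N$ be an integer such that
\[
\text{(i) } N=mn,\qquad\text{or (ii) } N\ge\kappa_m(n+1),\qquad\text{or (iii) } d\le1/2\text{ and }N\ge\kappa_m n .
\]
Then $\Wc_N(\theta_1)\ge\Wc_n(\theta_m)$. If $d\le4/5$, then also
\[
W_N(\theta_1)>W_n(\theta_m).
\]
\end{theorem}

By~\eqref{eq:range}, case (i) proves Conjecture~1 of \citet{DH}.

\begin{proof}
Put $\theta=\theta_1$ and $\theta'=\varphi_m(\theta)\ge\theta$. By Proposition~\ref{prop:reduce} and monotonicity in the bias, we may replace $\theta_m$ by $\theta'$. By~\eqref{eq:split}, it suffices to show that $F_N(\theta)\le F_n(\theta')$, and that $T_N(\theta)<T_n(\theta')$ when $d\le4/5$. Lemma~\ref{lem:rate} gives $\lambda^{\kappa_m}<\lambda'$. In all three cases $N\ge\kappa_mn$, so $N>n$ and $\lambda^N<(\lambda')^n$.

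\emph{Ties.} In case (i), either $N$ is odd or $n$ is even, and in the latter event $N\ge3n\ge n+4$. In case (ii), $N\ge\frac94(n+1)>n+3$. In case (iii), $d\le1/2$. So Proposition~\ref{prop:transfer}(b) applies. Since $T_n(\theta')\ge z^n>0$, it gives $T_N(\theta)<T_n(\theta')$.

\emph{Errors.} Proposition~\ref{prop:transfer}(a) covers cases (ii) and (iii). For $n\ge3$, case (i) is contained in case (ii), because $mn\ge\frac{3m}{4}(n+1)\ge\kappa_m(n+1)$ by~\eqref{eq:kappa}.

This leaves $N=mn$ with $n\in\{1,2\}$. Consider a sum of $j$ independent $\pm1$ variables with mean $\theta$. Let $A_j$ be its expected sign and $t_j$ the probability that it is zero. Identity~\eqref{eq:inc} with $d=1$ gives $A_j=\theta\sum_{l<j}t_l$, so $A_j$ is nondecreasing. We have $t_j=0$ for odd $j$, while
\[
t_{2i}=\binom{2i}{i}4^{-i}(1-\theta^2)^i\qquad\text{and}\qquad\sum_{l<i}\binom{2l}{l}4^{-l}=2i\binom{2i}{i}4^{-i},
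\]
the latter by induction on $i$. Hence $jt_j\le\sum_{l<j}t_l$, which says that $A_j/j$ is nonincreasing. As $A_m=\theta'$, we obtain $A_j\ge\theta'\min(1,j/m)$ for all $j\ge0$.

The number of nonzero gap indicators among $mn$ is $K=K_1+\dots+K_m$, where each $K_i$ is binomial with parameters $n$ and $d$. By concavity of $\min(1,\cdot)$,
\[
1-F_{mn}(\theta)=\E A_K\ge\theta'\,\E\min(1,K/m)\ge\theta'\,\E\min(1,K_1)=\theta'(1-z^n).
\]
For $n\le2$ the right side equals $1-F_n(\theta')$, since a sum of one or two $\pm1$ variables with mean $\theta'$ has expected sign $\theta'$.
\end{proof}

\subsection{Sharpness}
The constants $4/5$ and $\kappa_m$ are both optimal. The two results of this subsection are proven in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
Fix $a_b>a_w$ and let $q(x)=q$ be constant, so that both assumptions hold.
\begin{enumerate}
\item[(a)] If $4/5<d<1$ and $q$ is close enough to $1/2$, then $W_3(\theta_1)<W_1(\theta_3)$.
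\item[(b)] If $0<R<\kappa_m$ and $q$ is close enough to $1/2$, then $\Wc_{\lceil Rn\rceil}(\theta_1)<W_n(\theta_m)$ for all large $n$.
\end{enumerate}
\end{prop}

For $d\le1/2$ we can drop Assumptions~\ref{ass:1} and~\ref{ass:2} and say exactly when single labels win at every budget.

\begin{theorem}\label{thm:iff}
Let $d\le1/2$, let $m\ge3$ be odd, and let $q(x)$ be arbitrary subject to $\theta_1>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $W_{mn}(\theta_1)>W_n(\theta_m)$ for every $n\ge1$;
\item[(b)] $W_{mn}(\theta_1)\ge W_n(\theta_m)$ for infinitely many $n$;
\item[(c)] $\lambda(\theta_1)^m\le\lambda(\max(\theta_m,0))$.
\end{enumerate}
\end{theorem}

\subsection{Application to Benchmarking}
Consider a test set of $1000$ points with three labels each. Under the two assumptions, its $3000$ labels are beaten by $2250$ single labels if $d\le1/2$, and by $2253$ if $d\le4/5$. Neither the accuracy gap nor the annotator accuracy has to be known. If the hypotheses hold for every pair in a collection of classifiers, the single labels also give a larger expected number of correctly ordered pairs.

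The saving can pay for unlabeled data. Suppose that a data point costs as much as $c$ labels, that $d\le1/2$ and that $4$ divides $n$. Then $9n/4$ single labels cost $\frac94(1+c)n$, while $n$ triple labels cost $(3+c)n$. So single labels remain preferable for every $c\le3/5$.

\section{Adaptive Labeling}\label{sec:adaptive}
We now let the number of labels on a point depend on earlier answers. A \emph{policy} with budget $k$ runs for $k$ rounds. In each round it buys either the first label of a fresh point or another label of an earlier point. Its \emph{history} records these choices and, for each repeated label, whether it agrees with the first label of its point. Each choice may depend on the history and on an independent random seed. Thus the policy does not see the classifiers or the features, and it treats the two classes alike.

A \emph{decision rule} then names a winner, possibly at random. It sees the seed, the history and the gap indicator of each point's first label. Together these determine the gap indicator of every label bought. Exchanging the classifiers negates all gap indicators, and we call the rule \emph{neutral} if this exchanges the probabilities of its two outputs. Examples include majority votes of varying size and test accuracies weighted by annotator agreement, with ties settled by a fair coin. Early stopping is included too, since a rule may ignore labels.

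\begin{theorem}\label{thm:adaptive}
Let $q(x)=q$ be constant and $d\le1/2$. For every budget $k$, every policy and every neutral decision rule, the probability of selecting $c_b$ is at most $\Wc_k(\theta_1)$. This value is attained by labeling $k$ points once and comparing test accuracies.
\end{theorem}

The proof follows the smallest error that could be achieved by spending all remaining labels on fresh points. We show that a repeated label never lowers this quantity in expectation. The details are in Appendix~\ref{app:adaptive}. There we also show that the theorem fails for every $d>2/3$, and that it fails if the budget has to be met only on average.

\section{Conclusion}
In the model of \citet{DH}, the advice to label each point once needs no qualification about sample size. Up to a term independent of $n$, majority voting wastes at least a quarter of the labels, and the guaranteed waste approaches $1-2/\pi$ for large panels. These statements concern the comparison of classifiers. Repeated labels keep their other uses, such as measuring annotator accuracy.

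Some questions remain open. We do not know whether Theorem~\ref{thm:adaptive} holds for $1/2<d\le2/3$. When label accuracy varies across points, annotator agreement can reveal where the classifiers differ, and we do not know the best policy. Finally, our results do not address the multiclass problem raised by \citet{DH}.

\appendix
\section{Details on the Bias}\label{app:bias}
\begin{proof}[Proof of Lemma~\ref{lem:rate}]
We drop the index $m$ and put $j=(m-1)/2$ and $\nu=\kappa-1-j$. We first show that
\[
h(u)=1-\varphi(u)^2-(1-u^2)^\kappa
\]
is nonnegative on $[0,1]$. By~\eqref{eq:phi}, on $(0,1)$ we have
\begin{align*}
h'(u)&=2\gamma(1-u^2)^j\,g(u),\qquad\text{where } g(u)=\gamma u(1-u^2)^\nu-\varphi(u),\\
g'(u)&=\gamma(1-u^2)^{\nu-1}\Big[1-(1+2\nu)u^2-(1-u^2)^{m+1-\kappa}\Big].
\end{align*}
Since $m+1-\kappa\ge1$, the bracket is a concave function of $u^2$, and it vanishes at zero. So $g'$ is nonnegative on an initial interval and nonpositive afterwards, where either part may be empty. As $g(0)=0$, the same is true of $g$, and hence of $h'$. Therefore $h\ge\min(h(0),h(1))=0$.

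With $\rho=\sqrt{1-\theta^2}<1$, this gives $\lambda(\varphi(\theta))\ge z+d\rho^\kappa>(z+d\rho)^\kappa$. The last step uses $0<d<1$ and the strict convexity of $t\mapsto t^\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
Let $u_b=2q_b-1$ and $u_w=2q_w-1$, so that $0<u_w\le u_b$. Then $\theta_1=(a_bu_b-a_wu_w)/d$ lies in $(0,u_b]$, and
\[
\theta_m\le\frac{a_b\varphi_m(u_b)-a_w\varphi_m(u_w)}{d}\le\frac{\varphi_m(u_b)}{u_b}\,\theta_1\le\varphi_m(\theta_1).
\]
The first inequality is Assumption~\ref{ass:2} inserted into~\eqref{eq:bias}. The other two hold because $\varphi_m(u)/u$ is nonincreasing, with $u_w\le u_b$ and $\theta_1\le u_b$ respectively. The first two steps also appear in \citet{DH}.
\end{proof}

\section{Proving Proposition~\ref{prop:transfer}}\label{app:transfer}
\subsection{The Moment Representation}
An affine image of $C$ with range $[\alpha,\beta]$, where $\alpha<\beta$, has the arcsine density $1/(\pi\sqrt{(s-\alpha)(\beta-s)})$. By~\eqref{eq:Z}, the variable $1/(1-Z_{\alpha,\beta})$ has an arcsine law. Changing variables shows that $Z_{\alpha,\beta}$ has density
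\begin{equation}\label{eq:density}
f_{\alpha,\beta}(s)=\frac{\sqrt{(1-\alpha)(1-\beta)}}{\pi(1-s)\sqrt{(s-\alpha)(\beta-s)}},\qquad \alpha<s<\beta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
If $\theta=1$, then $F_n=T_n=z^n$ and $Z_{\alpha,\lambda}=z$, and all claims follow. Otherwise let $r=\sqrt{(1-\theta)/(1+\theta)}\in(0,1)$ and $X=z+d\rho C$. Since $\E(re^{it})^G=z+d\rho\cos t$, Fourier inversion gives
\[
\Pr(S_n=-j)=r^j\,\E[X^n\cos(jU)].
\]
The case $j=0$ is the formula for $T_n$. Summing the Poisson kernel,
\[
1+2\sum_{j\ge1}r^j\cos(jU)=\frac{1-r^2}{1-2rC+r^2}=\frac{\theta}{1-\rho C}=\frac{d\theta}{1-X}.
\]
Hence $F_n=d\theta\,\E[X^n/(1-X)]$, which implies~\eqref{eq:inc}. Finally, $X$ has the arcsine density on $[\alpha,\lambda]$ and $d\theta=\sqrt{(1-\alpha)(1-\lambda)}$. So $F_n$ is the $n$-th moment of $f_{\alpha,\lambda}$.
\end{proof}

\subsection{Comparing Errors}
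\begin{lemma}\label{lem:power}
If $0\le\alpha\le\beta<1$ and $R\ge1$, then $Z_{\alpha,\beta}^R\le Z_{\alpha^R,\beta^R}$ for every value of $U$.
\end{lemma}
\begin{proof}
Let $h(w)=1/(1-(1-1/w)^R)$ for $w\ge1$, so that $h(\frac1{1-s})=\frac1{1-s^R}$. For $w>1$, write $s=1-1/w=e^{-2t}$. Then
\[
h'(w)=\frac{Rs^{R-1}(1-s)^2}{(1-s^R)^2}=R\,\frac{\sinh^2t}{\sinh^2(Rt)}.
\]
The right side is nonincreasing in $t$, because $t\coth t$ is increasing. Since $t$ decreases with $w$, the function $h$ is convex. Applying it to~\eqref{eq:Z} gives
\[
\frac1{1-Z_{\alpha,\beta}^R}\le\frac{1-B}{1-\alpha^R}+\frac{B}{1-\beta^R}=\frac1{1-Z_{\alpha^R,\beta^R}}.\qedhere
\]
\end{proof}

The next lemma removes negative values.

\begin{lemma}\label{lem:fold}
Let $0<\lambda<1$ and let $n\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $-\lambda\le\alpha\le\lambda$, then $\E Z_{\alpha,\lambda}^n\ge\E Z_{0,\lambda^2}^{(n+1)/2}$.
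\item[(b)] If $-\lambda<\alpha<0$, then $\E Z_{\alpha,\lambda}^n\le\E Z_{0,\lambda^2}^{n/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z=Z_{\alpha,\lambda}$ and $Y=Z_{-\lambda,\lambda}$, so that $Z\ge Y$. By~\eqref{eq:density}, $|Y|$ has density
\[
\frac{2\sqrt{1-\lambda^2}}{\pi(1-s^2)\sqrt{\lambda^2-s^2}}\quad\text{on }(0,\lambda),\qquad\text{and}\qquad \Pr\big(Y>0\,\big|\,|Y|=s\big)=\frac{1+s}2 .
\]
Substituting $t=s^2$ shows that $Y^2$ has the law of $Z_{0,\lambda^2}$.

(a) For odd $n$, we have $\E Z^n\ge\E Y^n=\E|Y|^{n+1}$. For even $n$,
\[
\E Z^n\ge\E\max(Y,0)^n=\E\Big[|Y|^n\,\frac{1+|Y|}2\Big]\ge\E|Y|^{n+1}.
\]

(b) It suffices to show that $|Z|$ is stochastically smaller than $|Y|$. Put $\mu=-\alpha\in(0,\lambda)$. On $(-\mu,\lambda)$, the density of $Z$ divided by that of $Y$ is
\[
\ell(s)=\sqrt{\frac{1+\mu}{1+\lambda}\cdot\frac{\lambda+s}{\mu+s}} .
\]
This expression decreases in $s$ and equals one at $s=1$, so $\ell\ge1$. Let $r(s)$ be the density of $|Z|$ divided by that of $|Y|$. For $0<s<\mu$,
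\[
r(s)=\frac{1+s}2\,\ell(s)+\frac{1-s}2\,\ell(-s)\ge1 .
\]
For $\mu<s<\lambda$, only the first term is present. On this interval $r(s)^2$ is a positive multiple of
\[
(1+s)^2+(\lambda-\mu)\frac{(1+s)^2}{\mu+s},
\]
and is therefore convex. Its limit at $s=\lambda$ is $\frac{1+\lambda}2\cdot\frac{\lambda+\lambda\mu}{\lambda+\mu}<1$. So the part of $(\mu,\lambda)$ where $r\le1$ is an interval that extends to $\lambda$. Altogether, $r\ge1$ to the left of some point and $r\le1$ to its right, which gives the stochastic ordering.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}(a)]
Let $\alpha$ and $\alpha'$ be the lower endpoints in Lemma~\ref{lem:moments} for $\theta$ and $\theta'$. Then $-\lambda<\alpha\le\alpha'$.

First suppose that $\alpha\ge0$, which is always true for $d\le1/2$. Let $R=N/n\ge1$. Either hypothesis gives $\lambda^R\le\lambda'$, and we have $\alpha^R\le\alpha\le\alpha'$. By Lemma~\ref{lem:power} and monotonicity in the endpoints,
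\[
0\le Z_{\alpha,\lambda}^R\le Z_{\alpha^R,\lambda^R}\le Z_{\alpha',\lambda'} .
\]
Taking $n$-th moments proves the claim.

Now suppose that $\alpha<0$. Then $d>1/2$, so the hypothesis is $\lambda^R\le\lambda'$ with $R=N/(n+1)$. Since $0<\lambda'\le\lambda<1$, this forces $R\ge1$. Using Lemma~\ref{lem:fold}(b), then Lemma~\ref{lem:power} with monotonicity, and then Lemma~\ref{lem:fold}(a), we get
\[
F_N(\theta)\le\E\big(Z_{0,\lambda^2}^{R}\big)^{(n+1)/2}\le\E Z_{0,(\lambda')^2}^{(n+1)/2}\le F_n(\theta').\qedhere
\]
\end{proof}

\subsection{Comparing Ties}
For $\delta\in[0,1]$, let $X_\delta=1-\delta+\delta C$ and $\tau_n(\delta)=\E X_\delta^n$. The variable $X_\delta$ is at most one and is nonincreasing in $\delta$. The odd moments of $C$ vanish, and its second, fourth and sixth moments are $1/2$, $3/8$ and $5/16$. In particular,
\begin{equation}\label{eq:tau13}
\tau_1(\delta)-\tau_3(\delta)=\tfrac12\,\delta(1-\delta)(4-5\delta).
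\end{equation}

\begin{lemma}\label{lem:ties}
Let $1/2<\delta\le4/5$. Then $\tau_{j+2}(\delta)\le\tau_j(\delta)$ for odd $j\ge1$, and $\tau_{j+3}(\delta)\le\tau_j(\delta)$ for odd $j\ge3$.
\end{lemma}
\begin{proof}
Let $\mu=2\delta-1$. The density of $X_\delta$ is $p(s)=1/(\pi\sqrt{(s+\mu)(1-s)})$ on $(-\mu,1)$ and zero elsewhere. For odd $j$ and $r\in\{2,3\}$,
\[
\tau_j-\tau_{j+r}=\int_0^1s^j\nu_r(s)\,ds,\qquad \nu_r(s)=p(s)(1-s^r)-p(-s)\big(1-(-s)^r\big).
\]
On $(0,\mu)$ we have $p(-s)\ge p(s)$ and $1-(-s)^r\ge1-s^r$, so $\nu_r\le0$. On $(\mu,1)$ we have $p(-s)=0$, so $\nu_r\ge0$. Thus $(s^2-\mu^2)\nu_r(s)\ge0$, and
\[
\tau_{j+2}-\tau_{j+2+r}\ge\mu^2(\tau_j-\tau_{j+r}).
\]
By induction, it is enough to check $\tau_3\le\tau_1$ and $\tau_6\le\tau_3$. The first follows from~\eqref{eq:tau13}. For the second, note that $\tau_3$ is nonincreasing in $\delta$ and $\tau_6$ is convex in $\delta$. Expanding the moments gives the exact values
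\[
\tau_3(0.7)=0.2475,\quad\tau_3(0.8)=0.2,\quad\tau_6(0.5)=\tfrac{231}{1024}<0.226,\quad\tau_6(0.8)=0.181824 .
\]
By convexity, $\tau_6(0.7)\le\frac13\tau_6(0.5)+\frac23\tau_6(0.8)<0.2$. Hence $\tau_6<0.226<\tau_3$ on $[0.5,0.7]$, and $\tau_6<0.2\le\tau_3$ on $[0.7,0.8]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}(b)]
Put $\delta=1-z/\lambda$ and $\delta'=1-z/\lambda'$, so that $0\le\delta'\le\delta\le d$. By Lemma~\ref{lem:moments}, the claim is $\tau_N(\delta)\le\tau_n(\delta')$.

If $\delta\le1/2$, then $0\le X_\delta\le X_{\delta'}\le1$, and the claim follows from $N\ge n$. If also $\theta<1$, then $0<X_\delta<1$ almost surely, so the inequality is strict for $N>n$.

If $\delta>1/2$, then $N$ is odd or $N\ge n+4$. Let $j$ be the odd member of $\{n,n+1\}$. We have
\[
\tau_n(\delta')\ge\tau_j(\delta')\ge\tau_j(\delta),
\]
since $s^n\ge s^{n+1}$ for even $n$ and $s\le1$, and since odd powers are increasing. If $N$ is odd, then $N\ge j$, and Lemma~\ref{lem:ties} gives $\tau_N(\delta)\le\tau_j(\delta)$. If $N$ is even and $N\ge n+4$, then $N-3$ is odd and at least $\max(j,3)$. The lemma then gives $\tau_N(\delta)\le\tau_{N-3}(\delta)\le\tau_j(\delta)$.
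\end{proof}

\section{Details on Sharpness}\label{app:sharp}
For $\theta\in(0,1]$, Lemmas~\ref{lem:moments} and~\ref{lem:fold}(a) give $\E Z_{0,\lambda^2}^{(n+1)/2}\le F_n\le\lambda^n$. The essential supremum of $Z_{0,\lambda^2}$ is $\lambda^2$, and $0\le T_n\le F_n$. With~\eqref{eq:split}, this recovers the known rate:
\begin{equation}\label{eq:root}
\lim_{n\to\infty}\big(1-W_n(\theta)\big)^{1/n}=\lim_{n\to\infty}\big(1-\Wc_n(\theta)\big)^{1/n}=\lambda(\theta).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
With $u=2q-1$ and $\eta=(a_b-a_w)/d$, we have $\theta_1=\eta u$ and $\theta_m=\eta\varphi_m(u)$. Both tend to zero with $u$.

(a) By symmetry, $W_n(0)=(1-\tau_n(d))/2$. So $W_3(\theta_1)-W_1(\theta_3)$ tends to $(\tau_1(d)-\tau_3(d))/2$, which is negative by~\eqref{eq:tau13}.

(b) As $\theta\to0$, we have $-\log\lambda(\theta)\sim d\theta^2/2$. Hence $\log\lambda(\theta_m)/\log\lambda(\theta_1)\to\varphi_m'(0)^2=\kappa_m$. For small $u$ this gives $\lambda(\theta_m)<\lambda(\theta_1)^R$, and~\eqref{eq:root} finishes the proof.
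\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Clearly (a) implies (b). If $\theta_m\le0$, then (c) holds because $\lambda(0)=1$. If $\theta_m>0$, then (b) implies (c) by~\eqref{eq:root}.

Assume (c), and put $\theta=\theta_1$ and $\theta'=\max(\theta_1,\theta_m)$. Then $\lambda^{mn}\le(\lambda')^n$, so Proposition~\ref{prop:transfer}(a) gives $F_{mn}(\theta)\le F_n(\theta')$. If $\theta<1$, part (b) gives $T_{mn}(\theta)<T_n(\theta')$. If $\theta=1$, the same inequality reads $z^{mn}<z^n$. Hence $W_{mn}(\theta)>W_n(\theta')\ge W_n(\theta_m)$.
\end{proof}

\section{Proving Theorem~\ref{thm:adaptive}}\label{app:adaptive}
We condition on the seed, so that the policy is deterministic. The success probability is then a polynomial in $q$, so we may assume $q<1$. Put $u=2q-1$, $\eta=(a_b-a_w)/d\in(0,1]$ and $\theta=\theta_1=\eta u$.

\subsection{The Error of a Neutral Rule}
Let $P$ be the joint law of independent gap indicators with biases $v_1,\dots,v_n\in(-1,1)$, and define
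\[
O(v_1,\dots,v_n)=\sum_{\omega\in\{-1,0,1\}^n}\min\big(P(\omega),P(-\omega)\big).
\]
The probabilities with which a neutral rule selects $c_w$ on $\omega$ and on $-\omega$ add up to one. Its error under $P$ is therefore at least $O/2$. If all biases equal $\theta$, then $P(\omega)\ge P(-\omega)$ exactly when $\sum_i\omega_i\ge0$, so $O=F_n(\theta)$. As a sum of minima of affine functions, $O$ is concave in each argument separately.

Let $L$ be a standard Cauchy variable, so that $\E e^{iLt}=e^{-|t|}$. For $p,p'>0$,
\[
\min(p,p')=\sqrt{pp'}\;\E\exp\big(\tfrac i2L\log(p/p')\big).
\]
After this substitution, the sum over $\omega$ factorizes:
\begin{equation}\label{eq:O}
O(v_1,\dots,v_n)=\E\prod_{i=1}^n\big(z+d\,\psi(v_i)\big),\qquad\psi(v)=\sqrt{1-v^2}\,\cos(L\artanh v).
\end{equation}
The random function $\psi$ is even and takes values in $[-1,1]$. Because $d\le1/2$, every factor in~\eqref{eq:O} is nonnegative. The addition formulas for $\tanh$ and $\cos$ also give
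\begin{equation}\label{eq:product}
\psi(v)\psi(w)=\sum_{\pm}\frac{1\pm vw}2\;\psi\Big(\frac{v\pm w}{1\pm vw}\Big).
\end{equation}

\subsection{One Round of Labeling}
Let $\sigma_i$ be $1$ if the $i$-th point lies in $E_b$, $-1$ if it lies in $E_w$, and $0$ otherwise. Let $\xi_{ij}$ be $1$ if its $j$-th label is correct and $-1$ otherwise. Since $q$ is constant, the $\xi_{ij}$ are independent with mean $u$, and they are independent of the $\sigma_i$. The gap indicator of the first label is $\sigma_i\xi_{i1}$.

Fix a history after $t$ rounds in which $n$ points have been used. As the policy is deterministic, this history occurs exactly when certain products $\xi_{i1}\xi_{ij}$ take prescribed values. That is a separate condition on each point. Given the history, the $\xi_{i1}$ are thus independent with some means $u_i\in(-1,1)$, and they are independent of the $\sigma_i$ and of all labels not yet bought. So the gap indicators $\sigma_i\xi_{i1}$ are conditionally independent with biases $\eta u_i$. Define
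\[
\Phi_t=O(\eta u_1,\dots,\eta u_n,\underbrace{\theta,\dots,\theta}_{k-t}).
\]
Then $\Phi_0=F_k(\theta)$, and every neutral rule errs with probability at least $\E\Phi_k/2$. By~\eqref{eq:split}, it remains to show that $\E[\Phi_{t+1}\mid\text{history}]\ge\Phi_t$.

If the policy chooses a fresh point, then $u_{n+1}=u$ and $\Phi_{t+1}=\Phi_t$. Suppose instead that it relabels point $i$, and put $v=|u_i|$. By Bayes' rule, the new value of $|\eta u_i|$ is distributed as the variable $A$ below. We compare it with a second variable $A'$:
\[
A=A_\pm=\frac{\eta|v\pm u|}{1\pm uv}\ \text{ w.p. }\frac{1\pm uv}2,\qquad
A'=A'_\pm=\frac{\eta|v\pm u|}{1\pm\eta^2uv}\ \text{ w.p. }\frac{1\pm\eta^2uv}2 .
\]
Both have mean $\eta\max(u,v)$. Moreover $0\le A'_-\le A_-\le A_+\le A'_+<1$, where $A_-\le A_+$ holds because $A_\pm=\eta\tanh|\artanh v\pm\artanh u|$. A concave function $H$ lies above its chord over $[A'_-,A'_+]$, so $\E H(A)\ge\E H(A')$.

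In the expression~\eqref{eq:O} for $\Phi_t$, let $\Pi\ge0$ be the product of all factors except the one for point $i$ and one of the $k-t$ factors for $\theta$. Put $H(w)=\E[\Pi\,(z+d\psi(w))]$. This is $O$ as a function of one argument, so it is concave and even. Hence
\begin{align*}
\E[\Phi_{t+1}\mid\text{history}]=\E H(A)\ge\E H(A')
&=\E\big[\Pi\,\big(z+d\,\psi(\eta v)\psi(\theta)\big)\big]\\
&\ge\E\big[\Pi\,\big(z+d\,\psi(\eta v)\big)\big(z+d\,\psi(\theta)\big)\big]=\Phi_t .
\end{align*}
The second equality is~\eqref{eq:product}. The last inequality uses $\Pi\ge0$ and
\[
z+dxy-(z+dx)(z+dy)=zd(1-x)(1-y)\ge0\qquad\text{for }x,y\le1 .
\]
This proves Theorem~\ref{thm:adaptive}.\qed

\subsection{Limits of the Theorem}
\emph{Large disagreement.} Take $k=3$. Label one point twice and another once, and decide by the sign of the sum of the three gap indicators, with a coin for ties. The majority of three signs is $(s_1+s_2+s_3-s_1s_2s_3)/2$. So the expected sign is $\theta[2dz+d^2(3-u^2)/2]$, whereas three single labels give $\theta[3dz+d^3(3-\theta^2)/2]$. As $u\to0$, the first bracket minus the second tends to $dz(3d/2-1)$. This is positive for $2/3<d<1$.

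\emph{Average budgets.} Take $a_b=1/2$, $a_w=0$ and $q=3/4$, so that $\theta_1=1/2$. On each of $n$ points, buy labels in pairs until a pair agrees, and use that answer. This costs $16/5$ labels per point on average and gives bias $4/5$. We have
\[
\lambda(4/5)=0.8<\lambda(1/2)^{16/5}=\big((2+\sqrt3)/4\big)^{16/5}\approx0.801 .
\]
By~\eqref{eq:root}, this scheme beats $\lceil16n/5\rceil$ single labels for large $n$.

\end{document}
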